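# Spectral and Lyapunov Characterizations of Stability for Well-Posed PDE-ODE Coupled Systems in One Spatial Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study linear Partial Differential Equations (PDEs) on a bounded interval coupled with Ordinary Differential Equations (ODEs). The system is assumed to be well posed on $\mathbb C^{n_o}\times L_2$, with a domain given by Sobolev regularity and finitely many boundary conditions. It need not be parabolic, hyperbolic or dissipative. For equations of arbitrary mixed orders with Lipschitz coefficients, we prove the weak spectral mapping theorem, so that the spectrum determines the exponential growth rate. If all orders are positive, the system is similar to an orthogonal sum of ODEs of bounded dimension and a remainder that decays at a prescribed exponential rate. For second-order systems with a polynomial or analytic leading coefficient, we also prove a converse Lyapunov theorem: exponential stability is equivalent to the existence of a coercive quadratic Lyapunov function, for every well-posed choice of two-point boundary conditions.

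**Keywords:** Partial Differential Equations, Stability, Spectral Mapping Theorem, Riesz Basis, Converse Lyapunov Theorem.

## 1. Introduction

Models of flexible structures, thermal devices and reactors often join a PDE on an interval to an ODE. Das, Shivakumar, Weiland and Peet (2018) consider interconnections of the form

$$
\begin{aligned}
\dot x&=Ax+Bv,\\
\dot z&=A_2(s)z_{ss}+A_1(s)z_s+A_0(s)z+B_1(s)u,\qquad B_cz_b=0,\\
\begin{bmatrix}v\\u\end{bmatrix}&=L\begin{bmatrix}C_ox\\ \mathcal Cz\end{bmatrix},\qquad
\mathcal Cz=C_1z_b+\int_0^1(C_az+C_bz_s)\,ds .
\end{aligned}\tag{1}
$$

Here $x$ has $n_o$ components, $z$ has $n$ components, $z_b=\operatorname{col}(z(0),z(1),z_s(0),z_s(1))$, and $B_c$ has $2n$ independent rows. Any well-posed boundary conditions are allowed, and $A_2$ has no prescribed sign. Thus (1) contains heat, beam and Schrödinger equations, as well as equations whose type varies with $s$.

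Write (1) as $\dot w=\mathbf Aw$ with $w=(x,z)$. The test of Das et al. uses Linear Matrix Inequalities (LMIs) to search for a bounded coercive operator $\mathcal P$ such that

$$2\operatorname{Re}\langle \mathbf Aw,\mathcal Pw\rangle\le-\epsilon\|w\|^2. \tag{2}$$

For an ODE, exponential stability is equivalent both to a condition on the spectrum and to the solvability of (2). Both equivalences fail in infinite dimensions. The spectrum can predict decay that does not occur (Zabczyk, 1975), even for a wave equation in two spatial dimensions (Renardy, 1994). An exponentially stable semigroup has a quadratic Lyapunov function (Datko, 1970), but it may have no coercive one (Chernoff, 1976). We ask whether such failures can occur on an interval.

The positive results known to us rely on additional structure:

- The spectrum determines the growth rate for classes of first-order hyperbolic systems (Neves et al., 1986; Lichtner, 2008), and for bounded perturbations of normal operators whose eigenvalues do not cluster (Renardy, 1993).
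- Riesz bases are known for many string and beam models (Guo and Wang, 2019), for first-order port-Hamiltonian systems that generate a group (Jacob et al., 2021), and for Dirac-type systems (Lunyov and Malamud, 2021). The abstract criterion of Zwart (2010) takes completeness and a bound on eigenvalue clustering as hypotheses.
- For analytic semigroups, coercive Lyapunov functions follow from a bounded $H^\infty$ calculus (Le Merdy, 1998).

The contribution of this paper is to show that well-posedness can replace these structural hypotheses. For well-posed systems in the classes of Section 2.2 we prove the following.

1. For arbitrary mixed orders and Lipschitz coefficients, the weak spectral mapping theorem holds. In particular, the spectrum determines the growth rate (Theorem 5).
2. If all orders are also positive, solutions have an unconditional expansion in blocks of modes of bounded dimension, up to an error with any prescribed exponential decay rate. If the system generates a group, these blocks form a Riesz basis (Theorem 7).
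3. For (1) with analytic $A_2$ and Lipschitz $A_0,A_1$, every rate above the spectral bound is certified by a coercive quadratic Lyapunov function (Theorem 11). Hence (2) is necessary as well as sufficient.

The third result concerns general bounded operators $\mathcal P$. We do not claim that $\mathcal P$ has polynomial kernels.

All three results rest on one estimate: the number of approximate modes at a frequency $\omega$ is bounded independently of $\omega$. Its proof uses no eigenvalue asymptotics. An explicit multiplier moves the spectral parameter from $i\omega$ into the right half-plane, where well-posedness gives a bound. The multiplier is an infinitesimal complex dilation, in the spirit of Aguilar and Combes (1971) and Mourre (1981).

Section 2 fixes the models and recalls two classical theorems. Section 3 gives the basic estimate. Section 4 contains the spectral results, and Section 5 the converse Lyapunov theorem. Examples and conclusions follow in Sections 6 and 7. The longer proofs are in the appendices.

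## 2. Preliminaries

### 2.1 Notation

All spaces are complex, and function spaces are over $[0,1]$. We write $\operatorname{sp}$ for the spectrum. A self-adjoint operator $\mathcal P$ is coercive if $\mathcal P\succeq\epsilon I$ for some $\epsilon>0$. A matrix $a$ is accretive if $a+a^*\succeq0$. The notation $f\lesssim g$ means $f\le Cg$ with $C$ independent of the functions and frequencies involved, and $f\approx g$ means $f\lesssim g\lesssim f$.

An inequality holds on a vector space *up to $q$ conditions* if it holds on a subspace of codimension at most $q$. The subspace may depend on the frequency, but $q$ may not. This property is preserved under linear substitutions. When inequalities are combined, the numbers of conditions add.

For $N\ge1$ and $0\le k<m$ we use the standard interpolation inequality

$$\|\partial_s^kz\|+N^{-1/2}\|\partial_s^kz\|_\infty\lesssim N^k\big(\|z\|+N^{-m}\|\partial_s^mz\|\big).\tag{3}$$

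### 2.2 PDE-ODE Coupled Systems

**A. Mixed-order model.** Fix orders $m_1,\dots,m_n\ge0$, not all zero. Put

$$X=\mathbb C^{n_o}\times L_2^n,\qquad W=\mathbb C^{n_o}\times\prod_jH^{m_j},\qquad
(\mathcal Az)_i=\sum_{j=1}^n\sum_{k=0}^{m_j}a_{ijk}(s)\,\partial_s^kz_j,$$

where the $a_{ijk}$ are Lipschitz. For $w=(x,z)$, the system operator is

$$\mathbf Aw=(0,\mathcal Az)+Fw+Gw,\qquad w\in D.\tag{4}$$

Here $D$ is a closed subspace of finite codimension in $W$, the operator $F:W\to X$ is bounded and has finite rank, and $G:X\to X$ is bounded.

The subspace $D$ encodes the boundary conditions, which may involve $x$ and integrals of $z$. The operator $F$ contains the ODE and the interconnection. The model covers, for example, networks of strings, beams and heat conductors, thermoelastic rods, and delays written as transport equations.

**B. Second-order model.** This is (1) with $A_2$ real-analytic on $[0,1]$, with $A_0,A_1$ Lipschitz, and with $B_1,C_a,C_b$ in $L_2$. Polynomial data are included. It is a case of (4) with all $m_j=2$ and $D=\{w\in W:B_cz_b=0\}$. It satisfies

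$$\|\mathbf Aw-(0,A_2z_{ss})\|\lesssim|x|+\|z\|_{H^1}+|z_b|.\tag{5}$$

**C. Well-posedness.** A model is *well posed* if $\mathbf A$, with domain $D$, generates a strongly continuous semigroup $T(t)$ on $X$. We write $R(\lambda)=(\lambda-\mathbf A)^{-1}$. The spectral bound is

$$\alpha_*=\sup\{\operatorname{Re}\lambda:\lambda\in\operatorname{sp}(\mathbf A)\}.$$

Both models keep their form when $\mathbf A$ is replaced by $\mathbf A-\alpha$. **In all lemmas, we therefore assume that the model is well posed and that $T$ is exponentially stable.** The theorems follow by a shift. Under this assumption, the open mapping theorem gives $\|w\|_W\approx\|\mathbf Aw\|$ on $D$. The Laplace transform and Plancherel's theorem give, for $\sigma>0$,

$$\sigma\|R(\sigma+i\omega)\|\lesssim1,\qquad
\sigma\int_{\mathbb R}\big(\|R(\sigma+i\omega)w\|^2+\|R(\sigma+i\omega)^*w\|^2\big)d\omega\lesssim\|w\|^2.\tag{6}$$

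### 2.3 Two Stability Theorems

**Theorem 1** (Gearhart, 1978; Prüss, 1984). *Let $\mathbf A$ generate a strongly continuous semigroup $T$ on a Hilbert space, and let $t>0$. Then $e^{t\lambda}\notin\operatorname{sp}(T(t))$ if and only if the resolvents $R(\lambda+2\pi ik/t)$, $k\in\mathbb Z$, exist and are uniformly bounded. Moreover, $T$ is exponentially stable if $R$ exists and is bounded on $\operatorname{Re}\lambda>0$.*

**Theorem 2** (Kreiss, 1959). *For all $d$ and $M$ there is $C$ with the following property. If a matrix $A$ of order at most $d$ satisfies $\|e^{tA}\|\le M$ for $t\ge0$, then there is a Hermitian $H$ with $C^{-1}I\preceq H\preceq CI$ and $HA+A^*H\preceq0$.*

## 3. Fundamental Estimates

This section concerns the mixed-order model. Let $m_*$ be its smallest positive order, and put $\gamma_*=1-1/m_*$.

**Lemma 3.** *For every $\eta>0$ there is $q_\eta$ such that, for all real $\omega$ with $|\omega|$ sufficiently large,*

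$$|\omega|^{\gamma_*}\|w\|\le\eta\,\|(i\omega-\mathbf A)w\|$$

*holds on $D$ up to $q_\eta$ conditions.*

**Proof.** See Appendix A. ∎

Fix $\gamma\in[0,\gamma_*]$ and define the 1-Lipschitz function $\ell(\lambda)=\max(1,|\operatorname{Im}\lambda|)^\gamma$. We will use $\gamma=0$ for the spectral results and $\gamma=1/2$ for the Lyapunov theorem.

**Lemma 4.** *For every $r>0$ there is $d$ such that the following holds for all sufficiently large $|\omega|$, with $\ell=\ell(i\omega)$. The spectrum in the disc $|\lambda-i\omega|\le r\ell$ consists of eigenvalues of total algebraic multiplicity at most $d$. At all other points of the disc,*

$$\ell\,\|R(\lambda)\|\lesssim\max\Big(1,\frac{\ell}{\operatorname{dist}(\lambda,\operatorname{sp}\mathbf A)}\Big)^{d}.\tag{7}$$

*If all $m_j\ge1$, this holds for every real $\omega$.*

**Proof.** Put $\lambda_0=i\omega+\ell$, $Q=\ell R(\lambda_0)$ and $\rho=r+1$. By (6), $\|Q\|\lesssim1$.

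Apply Lemma 3 with $\eta=1/(16\rho)$. It gives $\|Qf\|\le2\eta\|f\|$ on a subspace of codimension at most $q=q_\eta$, and hence on its closure. So there is an orthogonal projection $\Pi$ of rank at most $q$ such that $S=Q(I-\Pi)$ has norm at most $1/(8\rho)$.

For $\lambda=\lambda_0+\ell\zeta$ with $|\zeta|\le4\rho$,

$$\lambda-\mathbf A=(I+\zeta S)(I+E(\zeta)\Pi)(\lambda_0-\mathbf A),\qquad E(\zeta)=\zeta(I+\zeta S)^{-1}Q .$$

Let $g(\zeta)$ be the determinant of $I+\Pi E(\zeta)\Pi$ on $\operatorname{ran}\Pi$. This function is holomorphic, $g(0)=1$, and $|g|\le C$ uniformly in $\omega$.

If $g(\zeta)=0$, then $\lambda$ is an eigenvalue whose eigenspace has dimension at most $q$. Otherwise,

$$(I+E\Pi)^{-1}=I-E(I+\Pi E\Pi)^{-1}\Pi,$$

and Cramer's rule gives $\ell\|R(\lambda)\|\lesssim1/|g(\zeta)|$.

By Jensen's formula, $g$ has at most $d_1=\log_2C$ zeros $\zeta_j$ in $|\zeta|\le2\rho$. Put $g_1=g/\prod_j(\zeta-\zeta_j)$. The maximum principle gives $|g_1|\le C$, and $|g_1(0)|\ge(2\rho)^{-d_1}$. Harnack's inequality for $\log(C/|g_1|)$ then gives $|g_1|\gtrsim1$ on $|\zeta|\le\rho$. This proves (7). The orders of the poles add up to at most $d_1$, so the total algebraic multiplicity is at most $qd_1$.

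If all $m_j\ge1$, then $W$ embeds compactly in $X$, so the resolvent is compact. Any bounded range of $\omega$ is then covered by enlarging $d$ and the implied constant. ∎

## 4. Spectral Stability Condition and Modal Representation

### 4.1 The Spectrum Determines the Growth Rate

**Theorem 5.** *Every well-posed mixed-order model satisfies*

$$\operatorname{sp}(T(t))\setminus\{0\}=\overline{e^{t\operatorname{sp}(\mathbf A)}}\setminus\{0\}\quad(t>0),\qquad
\lim_{t\to\infty}\frac{\log\|T(t)\|}{t}=\alpha_* .$$

*In particular, it is exponentially stable if and only if $\alpha_*<0$.*

**Proof.** After a shift, $T$ is exponentially stable. The inclusion $\supset$ follows from Theorem 1, because $\operatorname{sp}(T(t))$ is closed.

Suppose that $e^{t\lambda}$ is not in the closure of $e^{t\operatorname{sp}(\mathbf A)}$. Then the points $\lambda+2\pi ik/t$ stay at a fixed positive distance from $\operatorname{sp}(\mathbf A)$. Lemma 4, with $\gamma=0$ and $r>|\operatorname{Re}\lambda|$, bounds the resolvent uniformly at all but finitely many of these points. Theorem 1 gives $e^{t\lambda}\notin\operatorname{sp}(T(t))$.

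The second identity follows from the spectral radius formula. ∎

### 4.2 Representation by ODEs of Bounded Dimension

For $\mu\ge1$, define the uniformly bounded operators

$$J_\mu=\mu R(\mu),\qquad \psi_\mu=J_\mu(I-J_\mu)=-\mu^{-1}\mathbf AJ_\mu^2 .$$

When $\gamma>0$, we need the following square function estimate, of the kind introduced by McIntosh (1986):

$$\int_1^\infty\big(\|\psi_\mu w\|^2+\|\psi_\mu^*w\|^2\big)\frac{d\mu}\mu\lesssim\|w\|^2 .\tag{8}$$

**Lemma 6.** *Let all $m_j\ge1$ and let $r\ge1$. Suppose that $\gamma=0$ or that (8) holds. Then there are Riesz projections $P_k$ of uniformly bounded rank, belonging to disjoint sets of eigenvalues, such that $P_\infty=I-\sum_kP_k$ converges strongly and unconditionally, and*

$$\|w\|^2\approx\sum_k\|P_kw\|^2+\|P_\infty w\|^2.\tag{9}$$

*The part $\mathbf A_\infty$ of $\mathbf A$ in the invariant subspace $X_\infty=\operatorname{ran}P_\infty$ satisfies*

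$$\|(\lambda-\mathbf A_\infty)^{-1}\|\lesssim1/\ell(\lambda)\quad\text{on }\ \Sigma=\{\lambda:\operatorname{Re}\lambda\ge-r\ell(\lambda)\}.\tag{10}$$

**Proof.** *Clusters.* Take $d$ from Lemma 4 with radius $r+1$, and let $\varepsilon$ be a sufficiently small multiple of $1/d$. Let $\Omega$ be the union of the open discs of radius $\varepsilon\ell(\lambda)$ centred at the eigenvalues $\lambda$. Let $\Omega_k$ be the components of $\Omega$ that meet $\Sigma$. Choose $\lambda_k\in\Omega_k\cap\Sigma$, and put $\omega_k=\operatorname{Im}\lambda_k$ and $\ell_k=\ell(\lambda_k)$. Then $|\lambda_k-i\omega_k|\le r\ell_k$.

Since $\ell$ is 1-Lipschitz, a connected union of at most $d+1$ discs that contains $\lambda_k$ stays within $\ell_k/2$ of $\lambda_k$. By Lemma 4, it has at most $d$ centres. Hence $\Omega_k$ consists of at most $d$ discs and lies within $\ell_k/2$ of $\lambda_k$.

Outside $\Omega$ we have $\operatorname{dist}(\lambda,\operatorname{sp}\mathbf A)\ge\varepsilon\ell(\lambda)/2$. By (6) and (7), $\|R(\lambda)\|\lesssim1/\ell(\lambda)$ on $\Sigma\setminus\Omega$ and on every $\partial\Omega_k$.

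Let $P_k$ be the Riesz projection of $\Omega_k$. Its rank is at most $d$. Since $\partial\Omega_k$ has length $\lesssim\ell_k$, Cauchy's formula gives

$$\|f(\mathbf A)P_k\|\lesssim\sup_{\Omega_k}|f|\tag{11}$$

for $f$ holomorphic near $\overline{\Omega_k}$.

*Summation.* Let $I_k=[\omega_k-\ell_k/2,\ \omega_k+\ell_k/2]$. If $\omega\in I_k$, then $\Omega_k$ lies within $(2r+2)\ell(i\omega)$ of $i\omega$. By Lemma 4, the intervals $I_k$ therefore have bounded overlap.

If $\gamma=0$, apply (11) to $f(\lambda)=1+i\omega-\lambda$ with $\omega\in I_k$. This gives

$$\|P_kw\|^2\lesssim\int_{I_k}\|R(1+i\omega)w\|^2d\omega,$$

and (6) yields $\sum_k\|P_kw\|^2\lesssim\|w\|^2$.

If (8) holds, fix $\mu\ge1$, put $\sigma=\mu^\gamma$, and consider the indices with $\mu\le|\omega_k|\le2\mu$. For $\omega\in I_k$, the function

$$f(\lambda)=-(\sigma+i\omega-\lambda)\frac{(\mu-\lambda)^2}{\mu\lambda}$$

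is $O(\sigma)$ on $\Omega_k$, and $P_k=f(\mathbf A)P_kR(\sigma+i\omega)\psi_\mu$. Averaging over $I_k$ and summing gives

$$\sum_{\mu\le|\omega_k|\le2\mu}\|P_kw\|^2\lesssim\sigma\int_{\mathbb R}\|R(\sigma+i\omega)\psi_\mu w\|^2d\omega\lesssim\|\psi_\mu w\|^2 .$$

Integrate against $d\mu/\mu$. Only finitely many indices have $|\omega_k|<2$, so again $\sum_k\|P_kw\|^2\lesssim\|w\|^2$.

In both cases the factors commute, so the same argument gives $\sum_k\|P_k^*w\|^2\lesssim\|w\|^2$. For finite sums,

$$\Big\langle\sum_kP_kw,\,w'\Big\rangle=\sum_k\langle P_kw,P_k^*w'\rangle,$$

and therefore $\|\sum_kP_kw\|^2\lesssim\sum_k\|P_kw\|^2$. This proves the convergence and (9).

*Remainder.* The function $R(\lambda)P_\infty=R(\lambda)(I-P_k)P_\infty$ extends holomorphically to $\Omega_k$. By the maximum principle, it is $O(1/\ell_k)$ there. This proves (10). ∎

**Theorem 7.** *Consider a well-posed mixed-order model with all $m_j\ge1$. For every $r>0$ there are Riesz projections $P_k$ of uniformly bounded rank that satisfy (9) and*

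$$\Big\|T(t)w-\sum_ke^{t\mathbf A_k}P_kw\Big\|\le C_re^{-rt}\|w\|,\qquad \mathbf A_k=\mathbf A|_{\operatorname{ran}P_k}.$$

*If $\mathbf A$ generates a group, then $P_\infty=0$ for large $r$. In that case the generalized eigenvectors are complete, and the spaces $\operatorname{ran}P_k$ form a Riesz basis of subspaces of $X$.*

**Proof.** Shift $\mathbf A$, enlarge $r$ accordingly, and apply Lemma 6 with $\gamma=0$. Theorem 1 and (10) give $\|T(t)P_\infty\|\lesssim e^{-rt}$.

A group satisfies $\|T(t)w\|\gtrsim e^{-\beta t}\|w\|$ for some $\beta$. Taking $r>\beta$ forces $P_\infty=0$. ∎

## 5. Lyapunov Stability Condition

We now turn to the second-order model. We first construct an energy whose derivative contains only boundary and lower-order error terms. These errors are integrable in time, frequency by frequency, once the weakly damped modes have been removed. Those modes are then handled by Theorem 2.

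### 5.1 An Energy and Its Derivative

**Lemma 8.** *There are a finite set $\mathcal S\subset[0,1]$ containing $0$ and $1$ and a matrix function $U$ with the following properties. On each closed interval between consecutive points of $\mathcal S$, the function $U$ is analytic and invertible, and $a=U^{-1}A_2U$ is invertible and accretive. The function $U$ may jump at points of $\mathcal S$.*

**Proof.** See Appendix B. ∎

Put $\zeta=U^{-1}z$ and $V_0(w)=|x|^2+\|\zeta\|^2$, so that $V_0(w)\approx\|w\|^2$. For $N\ge1$, define

$$e_N(w)=N\Big(\|w\|^2+\sum_{c\in\mathcal S}|z(c)|^2\Big)+\frac1N\Big(\|z_s\|^2+\sum_{c\in\mathcal S}|z_s(c)|^2\Big).$$

There is a constant $C_0$ such that

$$\frac d{dt}V_0(T(t)w)\le C_0\,e_N(T(t)w)\qquad(w\in D,\ N\ge1).\tag{12}$$

To see this, integrate the principal term $2\operatorname{Re}\langle a\zeta_{ss},\zeta\rangle$ by parts on each subinterval, and discard $-2\operatorname{Re}\langle a\zeta_s,\zeta_s\rangle\le0$. By (5), every remaining term is bounded by products of two of the quantities $\|w\|$, $|z(c)|$, $\|z_s\|$ and $|z_s(c)|$. At most one factor in each product contains a derivative, so Young's inequality gives (12).

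**Lemma 9.** *The second-order model satisfies (8).*

**Proof.** See Appendix C. ∎

We may therefore apply Lemma 6 with $\gamma=1/2$ and $r=1$. From now on, $P_k$ and $X_\infty$ refer to this choice.

**Lemma 10.** *For $g\in X_\infty$, $\mu\ge1$ and $N=\sqrt\mu$,*

$$\int_0^\infty e_N(T(t)\psi_\mu g)\,dt\lesssim\|g\|^2 .$$

**Proof.** See Appendix D. ∎

### 5.2 Necessary and Sufficient Conditions for Exponential Stability

**Theorem 11.** *Consider a well-posed second-order model. For every $\alpha>\alpha_*$ there is a bounded, self-adjoint, coercive operator $\mathcal P$ on $X$ such that*

$$\operatorname{Re}\langle\mathbf Aw,\mathcal Pw\rangle\le\alpha\langle w,\mathcal Pw\rangle\qquad(w\in D).$$

*If the data are real, $\mathcal P$ can be chosen real.*

**Proof.** By Theorem 5, $\mathbf A-\alpha$ generates an exponentially stable semigroup. So we may assume that $\alpha=0$ and that the lemmas apply. It suffices to construct a Hermitian form $V\approx\|\cdot\|^2$ that does not increase along solutions.

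For $w\in D$ and $N\ge1$, put

$$V_N(w)=V_0(w)+C_0\int_0^\infty e_N(T(t)w)\,dt .$$

By (12), $V_N$ does not increase along solutions. Since $J_\mu$ commutes with $T(t)$, the same is true of

$$V_\infty(w)=V_1(J_1w)+\int_1^\infty V_{\sqrt\mu}(\psi_\mu^2w)\frac{d\mu}\mu,\qquad w\in X_\infty .$$

*Upper bound.* Exponential stability in the graph norm gives $V_1(J_1w)\lesssim\|w\|^2$. Lemma 10 with $g=\psi_\mu w$ gives $V_{\sqrt\mu}(\psi_\mu^2w)\lesssim\|\psi_\mu w\|^2$. By (8), $V_\infty(w)\lesssim\|w\|^2$.

*Lower bound.* Let $p(t)=\int_0^t\tau^2(1-\tau)^2d\tau$. We have $\mu\,\partial_\mu J_\mu=\psi_\mu$, and $J_\mu\to I$ strongly as $\mu\to\infty$. Hence

$$\frac w{30}=p(J_1)w+\int_1^\infty\psi_\mu^3w\,\frac{d\mu}\mu .$$

Pair this identity with a unit vector, move one factor $\psi_\mu$ onto that vector, and use (8) for $\psi_\mu^*$. Since $p(0)=0$, we obtain

$$\|w\|^2\lesssim\|J_1w\|^2+\int_1^\infty\|\psi_\mu^2w\|^2\frac{d\mu}\mu\lesssim V_\infty(w).$$

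*The remaining modes.* The operators $\mathbf A_k=\mathbf A|_{\operatorname{ran}P_k}$ act on spaces of bounded dimension, and $\|e^{t\mathbf A_k}\|\le\sup_t\|T(t)\|$. Theorem 2 provides uniformly bounded and uniformly coercive $H_k$ with $H_k\mathbf A_k+\mathbf A_k^*H_k\preceq0$. By (9),

$$V(w)=\sum_k\langle P_kw,H_kP_kw\rangle+V_\infty(P_\infty w)$$

has the required properties. For real data, average the resulting $\mathcal P$ with its complex conjugate. ∎

The spectrum of (1) is the zero set of an explicit function. Since $A_2$ is invertible by Lemma 8, the equation

$$\lambda z=A_2z_{ss}+A_1z_s+A_0z+B_1u$$

determines $z$ from $z(0)$, $z_s(0)$ and $u$. After $v$ is eliminated, the equation $\lambda x=Ax+Bv$, the boundary conditions and the equation for $u$ form a square linear system in $(x,z(0),z_s(0),u)$. Its determinant $\Delta(\lambda)$ is entire and vanishes exactly at the eigenvalues. These make up $\operatorname{sp}(\mathbf A)$, because the resolvent is compact.

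**Corollary 12.** *For a well-posed second-order model, the following are equivalent.*

1. *For some $\epsilon>0$, all zeros of $\Delta$ satisfy $\operatorname{Re}\lambda\le-\epsilon$.*
2. *The system is exponentially stable.*
3. *For some $\epsilon>0$, there is a bounded coercive $\mathcal P$ that satisfies (2) on $D$.*

**Proof.** Statements 1 and 2 are equivalent by Theorem 5. They imply statement 3 by Theorem 11 with $\alpha_*<\alpha<0$. Statement 3 implies statement 2 by Grönwall's inequality. ∎

Theorem 11 also applies to unstable systems. It shows that every well-posed second-order model is quasi-contractive for an equivalent inner product. In particular, for second-order equations, the weighted dissipativity condition in the well-posedness test of Jagt and Peet (2026, Theorem 12) is necessary for some rate.

## 6. Examples

### 6.1 An ODE Coupled with an Equation of Varying Type

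Consider

$$\dot x=Ax+Bz_s(0),\qquad \dot z=(a(s)z_s)_s+A_0(s)z+B_1(s)C_ox,\qquad z(0)=z(1)=0,$$

with polynomial data and with $a(s)$ invertible and accretive. The choice $a=I$ gives a reaction-diffusion interconnection of the kind computed by Das et al. The choice

$$a(s)=\begin{bmatrix}s^2&-1\\1&0\end{bmatrix}$$

gives an equation that is parabolic for $s>0$ and of undamped beam type at $s=0$.

The operator $z\mapsto(az_s)_s$ is dissipative on $H^2\cap H_0^1$. The identity minus this operator is injective and Fredholm of index zero, so the operator generates a contraction semigroup. The map $w\mapsto(Bz_s(0),0)$ is bounded from $D$ to $D$, so adding it preserves generation (Engel and Nagel, 2000, Corollary III.1.5). The other terms are bounded on $X$.

The system is therefore well posed, and Corollary 12 applies. If $B\ne0$, the energy $\|w\|^2$ certifies no growth rate at all, since $z_s(0)$ can be large while $\|z\|_{H^1}$ is small.

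### 6.2 Hölder Coefficients Do Not Suffice in Theorem 5

We combine the concentrating waves of Castro and Zuazua (2002) with the Jordan blocks of Zabczyk (1975). The example uses a nonlocal bounded term $G$.

Let $b\in C_c^\infty(-\frac12,\frac12)$ be odd, nonzero, and nonnegative on $[0,\frac12)$. For each large $j$, put $l_j=4^{-j}$ and $h_j=2^{j^2}$. Choose $j$ intervals of length $2l_j$ in $(0,1)$ for each such $j$, all of them disjoint.

On one of these intervals, use a centred coordinate $s$, drop the index from $l_j$ and $h_j$, and set $e(s)=j^3l^{-1}b(s/l)$. Define

$$z=\cos(hs)\exp\Big(-\int_0^se(\tau)\cos^2(h\tau)\,d\tau\Big),$$

$$\varrho=1-\frac{2e}h\sin(2hs)+\frac{e'\cos^2(hs)-e^2\cos^4(hs)}{h^2}.$$

Differentiation gives $z_{ss}=-h^2\varrho z$. Put $\varrho=1$ outside the intervals. On an interval with index $j$ we have $|\varrho-1|\lesssim j^34^j/h_j$ and $|\varrho'|\lesssim j^34^j$. Hence $\varrho$ is positive and Hölder continuous with every exponent below one.

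For $|s|\ge l/2$ the exponential factor is at most $e^{-cj^3}$, whereas $\|z\|\gtrsim h^{-1/2}$. Cutting off near the ends of the intervals gives $j$ functions with disjoint supports such that

$$\|(\varrho^{-1}\partial_s^2+h_j^2)z\|=o(1)\|z\|\qquad(j\to\infty).$$

The Dirichlet operator $S=\varrho^{-1}\partial_s^2$ is self-adjoint in $L_2(\varrho\,ds)$. It therefore has $j$ orthonormal eigenvectors with eigenvalues $-h_j^2+o(1)$. Let $N_j$ be the nilpotent shift on these vectors, and put

$$\mathbf A=iS-I+\bigoplus_jN_j .$$

This operator generates a group and has compact resolvent. All its eigenvalues have real part $-1$. However, $\|e^{tN_j}\|\to e^t$ as $j\to\infty$, so $\|T(t)\|\ge1$ in the weighted norm for all $t\ge0$.

## 7. Conclusions

For the mixed-order PDE-ODE systems with Lipschitz coefficients considered here, well-posedness bounds the number of approximate modes at each high frequency. Consequently, the spectrum determines the growth rate. When all orders are positive, the dynamics above any fixed decay rate are those of a family of ODEs of bounded dimension. For second-order systems with an analytic leading coefficient, the root condition, exponential stability and the coercive Lyapunov inequality are equivalent, as they are for ODEs.

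We have not proved the converse Lyapunov theorem for higher or mixed orders, or for a leading coefficient that is only Lipschitz. Lemma 3 is available in both settings and offers a starting point.

## Appendix A. Proof of Lemma 3

**Step 1: reduction to the differential expression.** Move the terms $a_{ij0}z_j$ with $m_j=0$ into $G$. Split $z=(z^0,z^+)$ into the components of order zero and those of positive order. Then $\mathcal Az=(\mathcal A^0z^+,\mathcal A^+z^+)$. The space

$$W_0=\{w\in D:\ x=0,\ Fw=0\}$$

has some finite codimension $q$ in $W$. Write $\|\cdot\|_\lambda=\|\cdot\|+|\lambda|^{-1}\|\cdot\|_W$.

By (6) and $\|w\|_W\approx\|\mathbf Aw\|$, we have $\operatorname{Re}\lambda\,\|w\|_\lambda\lesssim\|(\lambda-\mathbf A)w\|$ on $D$. Given $z^+$, take $x=0$ and $z^0=\lambda^{-1}\mathcal A^0z^+$, and require $w\in W_0$. The term $Gw$ can be absorbed once $\operatorname{Re}\lambda\ge\sigma_0$, for some $\sigma_0\ge1$. Hence, up to $q$ conditions,

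$$\operatorname{Re}\lambda\,\|z^+\|_\lambda\lesssim\|(\lambda-\mathcal A^+)z^+\|\qquad(\operatorname{Re}\lambda\ge\sigma_0).\tag{A.1}$$

We will deduce that, for each $\kappa\ge\sigma_0$ and all sufficiently large $|\omega|$,

$$\kappa|\omega|^{\gamma_*}\|z^+\|_{i\omega}\le C\|(i\omega-\mathcal A^+)z^+\|\tag{A.2}$$

up to a number of conditions independent of $\omega$. The constant $C$ will not depend on $\kappa$.

This suffices. Indeed, $\|z^0\|\lesssim|\omega|^{-1}\|(i\omega-\mathcal A)z\|+\|z^+\|_{i\omega}$. For $w\in W_0$ satisfying (A.2), it follows that

$$|\omega|^{\gamma_*}\|w\|\lesssim(\kappa^{-1}+|\omega|^{\gamma_*-1})\big(\|(i\omega-\mathbf A)w\|+\|w\|\big).$$

The lemma follows by taking $\kappa$ and $|\omega|$ large.

From now on we drop the superscript $+$. Conjugating the coefficients preserves (A.1), so it is enough to consider $\omega\to+\infty$.

**Step 2: the leading coefficients.** Let $Y(s)=[a_{ijm_j}(s)]_{i,j}$. We claim that, for all $m\ge1$ and $s_0\in[0,1]$, the principal submatrix of $Y(s_0)$ indexed by $\{j:m_j\ge m\}$ is invertible.

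Suppose that it has a unit null vector, and extend that vector by zeros to a vector $v$. For $\xi\to\infty$, put $\lambda=\xi^{m-1/2}$ and

$$z_j=\phi(s)e^{i\xi s}\times\begin{cases}(i\xi)^{-m_j}v_j,&m_j\ge m,\\ \lambda^{-1}(Y(s_0)v)_j,&m_j<m.\end{cases}$$

Here $\phi$ ranges over a fixed $(q+1)$-dimensional subspace of $C_c^\infty(I)$, where $I$ is a short interval adjacent to $s_0$. Uniformly for $\|\phi\|=1$,

$$\|z\|_W\ge1-o(1),\qquad(\lambda-\mathcal A)z=\phi e^{i\xi s}\big(Y(s_0)-Y(s)\big)v+o(1).$$

For each large $\xi$, some such $\phi$ satisfies (A.1). Therefore $1\lesssim\sup_I|Y-Y(s_0)|$, which is false for short $I$. This proves the claim.

In particular, $Y$ is invertible. By Jacobi's identity for complementary minors, the principal submatrix of $Y^{-1}$ indexed by $\{j:m_j\le m\}$ is invertible for every $m$.

**Step 3: a first-order system.** Put $h_j=\omega^{-1/m_j}$. Consider vectors $y=(y_{j,k})$, $0\le k<m_j$, of dimension $\bar m=\sum_jm_j$. We call the entries with $k=m_j-1$ the *top* entries. Define diagonal matrices whose entries in position $(j,k)$ are as follows:

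$$\Lambda=\operatorname{diag}(h_j),\qquad E=\operatorname{diag}(1/m_j),\qquad\Gamma=\operatorname{diag}(k/m_j).$$

We also use three matrix functions:

- $M_1y$ has top entries $iY^{-1}(y_{j,0})_j$, and its other entries vanish.
- $M_0y$ has the same top entries, and $(M_0y)_{j,k}=y_{j,k+1}$ in the other positions.
- $My$ is obtained from $M_0y$ by subtracting $Y^{-1}\sum_j\sum_{k<m_j}h_j^{m_j-k}a_{\cdot jk}\,y_{j,k}$ from the top entries.

Then $M\to M_0$ in the Lipschitz norm as $\omega\to\infty$. Checking the top entries and the other entries separately gives

$$EM_0+\Gamma M_0-M_0\Gamma=M_1.\tag{A.3}$$

For $\lambda=i\omega(1+\varepsilon)$, set

$$L_\varepsilon y=\Lambda y'-(M+\varepsilon M_1)y,\qquad(\mathcal Jz)_{j,k}=(h_j\partial_s)^kz_j .$$

The top entries of $L_\varepsilon\mathcal Jz$ are $-\omega^{-1}Y^{-1}(\lambda-\mathcal A)z$, and its other entries vanish.

Choose $\varepsilon=-i\kappa\omega^{-1/m_*}$, so that $\lambda=i\omega+\kappa\omega^{\gamma_*}$. We claim that, for large $\omega$,

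$$|\varepsilon|\,\|y\|\le C_1\|L_\varepsilon y\|\tag{A.4}$$

holds on $H^1$ up to $q+\bar m$ conditions, with $C_1$ independent of $\kappa$.

Impose $y(0)=0$ and put $g=L_\varepsilon y$. Define $z_j\in H^{m_j}$ as the solution, with zero initial data, of

$$(1+h_j\partial_s)^{m_j-1}z_j=\sum_k\binom{m_j-1}ky_{j,k}.$$

The difference $e=\mathcal Jz-y$ satisfies $e(0)=0$ and

$$\sum_k\binom{m_j-1}ke_{j,k}=0,\qquad h_je_{j,k}'=e_{j,k+1}-g_{j,k}\quad(k<m_j-1).$$

Eliminating $e_{j,m_j-1}$ leaves a constant-coefficient system in the variable $s/h_j$ whose only eigenvalue is $-1$. Hence $\|e\|+\|\Lambda e'\|\lesssim\|g\|$.

It follows that $\|(\lambda-\mathcal A)z\|\lesssim\omega\|g\|$. By (A.1) and (3), $|\varepsilon|\|\mathcal Jz\|\lesssim\|g\|$ up to $q$ further conditions. Since $|\varepsilon|\le1$, this proves (A.4).

**Step 4: separation of the orders.** Fix an order $m$ that occurs. Split the coordinates into those with $m_j\le m$ and those with $m_j>m$, and let $M_{11},M_{21}$ form the first block column of $M_0$. By Step 2, $M_{11}(s)$ is invertible for all $s$.

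Put $\nu_m=\omega^{1/(m+1/2)}$. Then $\nu_mh_j\to0$ in the first block and $\nu_mh_j\to\infty$ in the second. Let $\Lambda_2$ be the second block of $\Lambda$. In the Banach algebra of Lipschitz matrix functions,

$$(M-\nu_m\Lambda)\begin{bmatrix}I&0\\0&-(\nu_m\Lambda_2)^{-1}\end{bmatrix}\to\begin{bmatrix}M_{11}&0\\M_{21}&I\end{bmatrix}.$$

The limit is invertible. Therefore

$$(M-\nu_m\Lambda)^{-1}\to\begin{bmatrix}M_{11}^{-1}&0\\0&0\end{bmatrix},\qquad
M(M-\nu_m\Lambda)^{-1}\to\begin{bmatrix}I&0\\M_{21}M_{11}^{-1}&0\end{bmatrix}.$$

Write $E=\sum_mc_mI_{\le m}$, where $I_{\le m}$ projects onto the first block, and define

$$Q=\sum_mc_m\,M(M-\nu_m\Lambda)^{-1}M .$$

Then $Q\to(E+Z)M_0$ in the Lipschitz norm. Here $Z$ is Lipschitz and independent of $\omega$. Its entry in row $(i,k)$ and column $(j,k')$ vanishes unless $m_i>m_j$. Consequently, $\Lambda^{-1}Z\Lambda\to0$.

Moreover, $\Lambda^{-1}Q$ is a rational function of $\Lambda^{-1}M$. These two matrices commute, which gives the exact identity

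$$Q\Lambda^{-1}M=M\Lambda^{-1}Q.\tag{A.5}$$

**Step 5: moving the spectral parameter.** Divide $[0,1]$ into cells of equal length $\delta$. Let $\varphi(s)$ be the distance from $s$ to the left end of its cell. Require $y$ to vanish at all cell endpoints. This imposes $\bar m(1+1/\delta)$ conditions and ensures that $\varphi y\in H^1$. Define

$$K=\Gamma+\varphi\Lambda^{-1}Q-\Lambda^{-1}Z\Lambda,\qquad
\widetilde K=\Lambda K\Lambda^{-1}=\Gamma+\varphi Q\Lambda^{-1}-Z .$$

The product rule gives

$$L_0(Ky)=\widetilde KL_0y+(\Lambda K'+\widetilde KM-MK)y .$$

The two large terms in the bracket cancel by (A.5). Using $\varphi'=1$ and then (A.3), we obtain

$$
\begin{aligned}
\Lambda K'+\widetilde KM-MK
&=Q+\varphi Q'-Z'\Lambda+\Gamma M-M\Gamma-ZM+M\Lambda^{-1}Z\Lambda\\
&=M_1+O(\delta)+o(1)
\end{aligned}
$$

in $L_\infty$. Since $L_\varepsilon=L_0-\varepsilon M_1$, it follows that

$$L_\varepsilon(I+\varepsilon K)y=(I+\varepsilon\widetilde K)L_0y+\varepsilon\big(O(\delta)+o(1)-\varepsilon M_1K\big)y.\tag{A.6}$$

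We have $|\varepsilon|\,\|\Lambda^{-1}\|=\kappa$, and hence

$$\|\varepsilon K\|_\infty+\|\varepsilon\widetilde K\|_\infty\le C\kappa\delta+o(1).$$

Choose $\delta$ so that $\kappa\delta$ is below a small constant depending only on the system. Apply (A.4) to $(I+\varepsilon K)y$ and use (A.6). For large $\omega$,

$$\tfrac12|\varepsilon|\|y\|\le2C_1\|L_0y\|+\tfrac14|\varepsilon|\|y\|.$$

Thus $|\varepsilon|\|y\|\le8C_1\|L_0y\|$, up to $q+\bar m(2+1/\delta)$ conditions.

Finally, take $y=\mathcal Jz$. Then

$$\|z\|_{i\omega}\lesssim\|y\|+\|\Lambda y'\|\lesssim\|y\|+\|L_0y\|,\qquad\|L_0y\|\lesssim\omega^{-1}\|(i\omega-\mathcal A)z\|.$$

This proves (A.2). ∎

## Appendix B. Proof of Lemma 8

By Step 2 of Appendix A, $A_2(s)$ is invertible.

Apply the first bound in (6) to $\lambda=\theta\xi^2$ and $w=(0,\phi e^{i\xi s}v)$, where $\phi\in C_c^\infty(0,1)$. Let $\xi\to\infty$, use (5), and then shrink the support of $\phi$. For $a=A_2$ this gives

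$$\operatorname{Re}\theta\,|v|\le C|(\theta+a(s))v|\qquad(\operatorname{Re}\theta>0),\tag{B.1}$$

uniformly in $s$.

We show that every analytic matrix function satisfying (B.1) is analytically similar to an accretive one on a closed one-sided neighbourhood of any given point. Compactness then yields the partition. Take the point to be $0$ and the side to be $s\ge0$, and use induction on the matrix size.

Adding a purely imaginary scalar function to $a$ affects neither (B.1) nor the conclusion. So we may assume that $\operatorname{tr}a$ is real. If $a\equiv0$, there is nothing to prove.

Otherwise, write $a=s^k\tilde a$ with $\tilde a(0)\ne0$. Rescaling $\theta$ shows that $\tilde a$ satisfies (B.1) for $s>0$, and continuity extends this to $s=0$. It suffices to treat $\tilde a$. There are two cases.

- Suppose that $\tilde a(0)$ has at least two distinct eigenvalues. Its Riesz projections give an analytic block diagonalization near $0$. Each block satisfies (B.1), so the induction hypothesis applies.
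- Suppose that $\tilde a(0)$ has a single eigenvalue. It is real because the trace is real, and it is nonnegative by (B.1). It is not zero, because a nonzero nilpotent matrix violates (B.1) as $\theta\downarrow0$. Hence a constant similarity makes $\tilde a(0)+\tilde a(0)^*$ positive definite, and this persists for small $s$. ∎

## Appendix C. Proof of Lemma 9

Write $N=\sqrt\mu$. Fix a smooth function $\beta$ that equals $1$ near $0$ and vanishes on $[\frac12,\infty)$. For vectors $d_0,d_1$, define the boundary corrector

$$\varkappa=d_0\,s\,\beta(Ns)+d_1(s-1)\beta(N(1-s)).$$

It vanishes at both endpoints and has derivatives $d_0,d_1$ there. It satisfies

$$N^2\|\varkappa\|+\|\varkappa\|_{H^2}\lesssim N^{1/2}(|d_0|+|d_1|).\tag{C.1}$$

For a sine polynomial $g$, let $g^\flat\in H_0^2$ be $g$ minus the corrector with data $g_s(0),g_s(1)$.

For $K=1,2,4,\dots$, let $\Pi_K$ be the orthogonal projection onto the modes $\sin(\pi js)$ with $K\le j<2K$. Include $\mathbb C^{n_o}$ in the range of $\Pi_1$. By Schur's test, (8) follows from

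$$\|\Pi_K\psi_\mu\|+\|\psi_\mu\Pi_K\|\lesssim\min(K/N,\,N/K)^{1/2}.\tag{C.2}$$

If $w=J_\mu f$ with $\|f\|\lesssim1$, then $\|w\|+N^{-2}\|w\|_W\lesssim1$. By (3),

$$\|z\|_\infty\lesssim N^{1/2},\qquad\|z_s\|\lesssim N,\qquad\|z_s\|_\infty\lesssim N^{3/2}.$$

Let $\phi$ denote a unit vector in $\operatorname{ran}\Pi_K$. We check the four cases of (C.2).

*The operator $\Pi_K\psi_\mu$ for $K>N$.* Take $w=\psi_\mu f$. Integrating the sine coefficients by parts gives

$$\|\Pi_Kw\|\lesssim K^{-1/2}\|z\|_\infty+K^{-1}\|z_s\|\lesssim(N/K)^{1/2}.$$

*The operator $\Pi_K\psi_\mu$ for $K\le N$.* Write $\psi_\mu f=-N^{-2}\mathbf Aw$ with $w=J_\mu^2f$. Sine polynomials vanish at the endpoints. One integration by parts and (5) therefore give $|\langle\mathbf Aw,\phi\rangle|\lesssim NK+N^{3/2}$, which is sufficient.

*The operator $\psi_\mu\Pi_K$ for $K\le N$.* Form $\phi^\flat\in D$, leaving any ODE component unchanged. Since $\|\phi_s\|_\infty\lesssim K^{3/2}$, (C.1) gives

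$$\|\psi_\mu\phi\|\lesssim\|\phi-\phi^\flat\|+N^{-2}\|\mathbf A\phi^\flat\|\lesssim(K/N)^{3/2}.$$

*The operator $\psi_\mu\Pi_K$ for $K>N$.* Write $\phi=(0,g_{ss})$ with $g$ a sine polynomial. Then $\|g\|\lesssim K^{-2}$ and $\|g_s\|_\infty\lesssim K^{-1/2}$. Put $w=(0,A_2^{-1}g^\flat)\in D$. By (5) and (C.1),

$$\|\mathbf Aw-\phi\|+N^2\|w\|\lesssim(N/K)^{1/2}.$$

Since $\|\psi_\mu\mathbf Aw\|\lesssim N^2\|w\|$, the required bound follows. ∎

## Appendix D. Proof of Lemma 10

The first two steps adapt the boundary symmetrizer method of Kreiss (1970). Put $b(s)=A_2(s)^{-1/2}$, using the principal root. By Lemma 8, its eigenvalues have positive real parts.

**Step 1: the boundary conditions.** Write $z_b=(p,q)$, where $p=(p_0,p_1)$ contains the values and $q=(q_0,q_1)$ the derivatives. Let $\mathcal V=\ker B_c$, and let $\mathcal V_1$ be its projection onto the $p$ coordinates. Choose a linear map $S$ on $\mathcal V_1$ with $(p,Sp)\in\mathcal V$. Set

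$$\mathcal V_\infty=\{(p,q):\ p\in\mathcal V_1,\ (0,q)\in\mathcal V\}.$$

We claim that the map

$$(p,q)\mapsto\big(q_0+b(0)p_0,\ q_1-b(1)p_1\big)$$

is injective on $\mathcal V_\infty$.

A nonzero element of its kernel has $p\ne0$. For such an element and $N\to\infty$, put

$$z=\beta(s)e^{-Nsb(0)}p_0+\beta(1-s)e^{-N(1-s)b(1)}p_1+\varkappa,$$

where $\varkappa$ is the corrector of Appendix C with data $Sp$. Then $z_b=(p,Sp+Nq)\in\mathcal V$, so $w=(0,z)\in D$. Also, $\|w\|\gtrsim N^{-1/2}$.

Each exponential solves $N^2z=A_2z_{ss}$ with $A_2$ frozen at the corresponding endpoint. Hence (5) and (C.1) give $\|(N^2-\mathbf A)w\|\lesssim N$. But (6) requires this norm to be $\gtrsim N^{3/2}$. This contradiction proves the claim.

Now let $w\in D$ and $\rho\in\mathbb C$, and define

$$\tau=\sum_{c\in\mathcal S}\big(|\rho||z(c)|+|z_s(c)|\big).$$

If $z_b=(p,q)$, then $(\rho p,\,q-Sp)\in\mathcal V_\infty$. The claim therefore controls the endpoint terms of $\tau$, up to an error $O(|p|)$ that is absorbed for large $|\rho|$. At interior points of $\mathcal S$, we use the invertibility of $b$. For large $|\rho|$ we obtain

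$$\tau^2\lesssim\sum_{c\in\mathcal S\setminus\{1\}}|(z_s+\rho bz)(c)|^2+\sum_{c\in\mathcal S\setminus\{0\}}|(z_s-\rho bz)(c)|^2.\tag{D.1}$$

**Step 2: a trace inequality.** Let $w=R(i\omega)f$, where $f=(f_x,f_z)$ and $|\omega|$ is large. Put

$$\rho=\sqrt{i\omega},\qquad\mathcal E=|\rho|\|w\|+\|z_s\|,$$

so that $\arg\rho=\pm\pi/4$.

On a subinterval $[c,c']$ of the partition, let $\tilde b=U^{-1}bU=a^{-1/2}$. The square root of an accretive matrix has its numerical range in the sector $|\arg|\le\pi/4$ (Kato, 1976, Theorem V.3.35). Since $a^{-1}$ is accretive, $\rho\tilde b$ is accretive.

Put $u_\pm=\zeta_s\pm\rho\tilde b\zeta$, where $\zeta=U^{-1}z$. By (5),

$$u_\pm'=\pm\rho\tilde b\,u_\pm-a^{-1}U^{-1}f_z+r_\pm,\qquad\|r_\pm\|\lesssim\mathcal E+\tau,\qquad\|u_\pm\|\lesssim\mathcal E .$$

Let $\vartheta$ be affine with $\vartheta(c)=1$ and $\vartheta(c')=0$. Integrating $(\vartheta|u_+|^2)'$ and using accretivity gives

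$$|u_+(c)|^2\le C\mathcal E(\mathcal E+\tau)+2\operatorname{Re}\langle\vartheta a^{-1}U^{-1}f_z,u_+\rangle .$$

The weight $1-\vartheta$ gives the corresponding bound for $|u_-(c')|^2$, with the opposite sign in the last term.

We have $Uu_\pm=z_s\pm\rho bz+O(|z|)$. Sum over the subintervals, apply (D.1), and absorb the terms in $\tau$. This yields

$$\tau^2\le C\mathcal E^2+\operatorname{Re}\big\langle f_z,\ \Theta_1z_s+\Theta_2z+\rho\,\Theta_3z\big\rangle,\tag{D.2}$$

where the $\Theta_j$ are bounded matrix functions independent of $\omega$. We keep the sign of the last term, because cancellation occurs when it is integrated in $\omega$.

**Step 3: one frequency band.** Put $\mathcal B_1=[-4,4]$, and put $\mathcal B_K=\{K^2\le|\omega|\le4K^2\}$ for $K=2,4,\dots$. We claim that

$$\int_{\mathcal B_K}e_K(R(i\omega)f)\,d\omega\lesssim\|f\|^2\qquad(f\in X_\infty).\tag{D.3}$$

For bounded $K$, this follows from exponential stability. For large $K$, take a nonnegative $\chi\in C_c^\infty(\mathbb R\setminus\{0\})$ that equals $1$ on $1\le|\omega|\le4$. We integrate (D.2) against $\chi(\omega/K^2)$.

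On the support of this weight, (10) and the identity

$$R(i\omega)f=(I+KR(i\omega))R(K+i\omega)f$$

give $\|w\|\lesssim\|R(K+i\omega)f\|$. By (3), $\mathcal E\lesssim K\|w\|+K^{-1}\|f\|$. Hence (6) gives

$$\int\chi(\omega/K^2)\,\mathcal E^2d\omega\lesssim K\|f\|^2 .$$

For the last term of (D.2), let $\chi_1\in C_c^\infty(\mathbb R)$ and consider

$$\bar w=\int\chi_1(\omega/K^2)R(i\omega)f\,d\omega=\int_0^\infty K^2\,\widehat{\chi_1}(K^2t)\,T(t)f\,dt .$$

Then $\|\bar w\|\lesssim\|f\|$. Since $\mathbf AR(i\omega)=i\omega R(i\omega)-I$, the same formula for $\omega\chi_1(\omega)$ gives $\|\mathbf A\bar w\|\lesssim K^2\|f\|$. By (3), the PDE component of $\bar w$ has $H^1$ norm $\lesssim K\|f\|$.

Apply this to $\chi_1=\chi$ and to $\chi_1=\sqrt{i\omega}\,\chi$. The integral of the last term of (D.2) is then $O(K\|f\|^2)$. Thus

$$\int_{\mathcal B_K}(\mathcal E^2+\tau^2)\,d\omega\lesssim K\|f\|^2.$$

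Since $e_K(w)\lesssim K^{-1}(\mathcal E^2+\tau^2)$ on $\mathcal B_K$, this proves (D.3).

**Step 4: summation over the bands.** Put $j=\mu/(\mu-i\omega)$. The resolvent identity gives

$$R(i\omega)\psi_\mu g=j(1-j)R(i\omega)g+\frac{(J_\mu^2+(j-1)J_\mu)g}{\mu-i\omega}.$$

By (3), the value of $e_N$ on the second term is $\lesssim\mu\|g\|^2/(\mu^2+\omega^2)$. Its integral over $\omega$ is $\lesssim\|g\|^2$.

For the first term, let $\delta_K=\min(K/N,N/K)$. Then $e_N\le\delta_K^{-1}e_K$, and $|j(1-j)|\lesssim\delta_K^2$ on $\mathcal B_K$. By (D.3), this term contributes

$$\lesssim\sum_K\delta_K^3\,\|g\|^2\lesssim\|g\|^2 .$$

Finally, $t\mapsto T(t)\psi_\mu g$ belongs to $L_2(0,\infty;W)$, and $e_N$ is a bounded nonnegative Hermitian form on $W$. Plancherel's theorem gives

$$\int_0^\infty e_N(T(t)\psi_\mu g)\,dt=\frac1{2\pi}\int_{\mathbb R}e_N(R(i\omega)\psi_\mu g)\,d\omega\lesssim\|g\|^2 .\qquad∎$$
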